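# On the Number of Constraints in Smooth Formulations of Largest Eigenvalue Minimization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the multiplicity $q\ge2$ at a solution is known, minimization of the largest eigenvalue over an affine family of real symmetric $n\times n$ matrices can be recast as a smooth constrained problem. Fan and Nekooie did so with a single constraint. It is analytic wherever the $q$ largest eigenvalues are separated from the rest, but it generally admits no Lagrange multiplier. We ask how many constraints, depending on the matrix alone and smooth on the same set, are needed for multipliers to exist in every instance. Locally, $c=q(q+1)/2-1$ are known to suffice. We show that on the whole set the least number is at most $c+2\lfloor q/2\rfloor(n-q)$, always exceeds half of this, and equals it when $n-\lfloor q/2\rfloor$ is a power of two. For $q=2$ and $n\ge17$, it is exactly the least dimension of a Euclidean space in which the projective space $\mathbb{RP}^{n-1}$ embeds. For $q<n$, it equals $c$ only when $(q,n)$ is $(3,4)$ or $(7,8)$.

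## 0. NOTATION

| | |
|---|---|
| $\mathcal S_n$ | Real symmetric $n\times n$ matrices, with $\langle X,Y\rangle=\operatorname{tr}XY$ |
| $\Vert X\Vert$ | Spectral norm of $X$ |
| $\lambda_i(X)$ | $i$th largest eigenvalue of $X$, with $\lambda_{n+1}=-\infty$ |
| $q$ | An integer with $2\le q\le n$ |
| $c,\ r$ | $q(q+1)/2-1$ and $\lfloor q/2\rfloor$ |
| $G(q,n)$ | Grassmannian of orthogonal projectors of rank $q$ in $\mathcal S_n$ |
| $E_P$ | The $c$-dimensional space of symmetric $Z$ with $Z=PZP$, $\operatorname{tr}Z=0$ |
| $\Pi_P$ | Orthogonal projection onto $E_P$ |
| $\operatorname{emb}(d)$ | Least $N$ such that $\mathbb{RP}^d$ embeds smoothly in $\mathbb R^N$ |
| $\rho(n)$ | $8a+2^b$, where $n$ is an odd multiple of $2^{4a+b}$ and $0\le b\le3$ |

## 1. INTRODUCTION

Second order methods for eigenvalue optimization usually work by turning a nonsmooth objective into a smooth one with constraints. Let $A_0,\dots,A_m\in\mathcal S_n$, and consider

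$$\lambda^*=\inf_{x\in\mathbb R^m}\lambda_1(A(x)),\qquad A(x)=A_0+\sum_{j=1}^m x_jA_j. \tag{1.1}$$

Suppose that the largest eigenvalue has multiplicity $q$ at a minimizer. Fan and Nekooie [7, Theorems 4.1 and 4.2] replace (1.1) by the minimization of $f_1(A(x))$ subject to $f_2(A(x))=0$, where

$$f_1=\frac1q\sum_{i\le q}\lambda_i,\qquad f_2=\frac12\sum_{i<j\le q}(\lambda_i-\lambda_j)^2. \tag{1.2}$$

Define

$$\mathcal G=\{X\in\mathcal S_n:\lambda_q(X)>\lambda_{q+1}(X)\},\qquad \mathcal M=\{X\in\mathcal G:\lambda_1(X)=\lambda_q(X)\}.$$

Both functions in (1.2) are analytic throughout $\mathcal G$, and neither involves a reference point or a choice of eigenvectors. However, the gradient of $f_2$ vanishes on $\mathcal M$. As observed in [7], this makes the formulation unsuitable for sequential quadratic programming.

The quadratically convergent methods of [6, 18–20] use local equations instead. In particular, Shapiro and Fan [20] describe $\mathcal M$ near a given matrix by $c$ smooth equations with independent gradients. It is natural to ask for a formulation with the domain of (1.2) and the regularity of these local ones.

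In this paper we show that such a formulation needs on the order of $qn$ constraints, if the constraints are functions of the matrix alone. In Section 2, we reduce the count, on $\mathcal G$ and on its intersection with any ball centered in $\mathcal M$, to a question about one vector bundle. The same count is the least number of analytic squares that sum to $f_2$. In Section 3, we find it within a factor of two for all $q$ and $n$, and exactly for infinitely many $n$ for each $q$. For $q=2$ and $n\ge17$ we identify it with $\operatorname{emb}(n-1)$. We also determine how far the local formulations can be extended. In Section 4, we give a single instance with $O(qn)$ variables whose feasible set needs just as many equations if their linearization is to be correct everywhere on it. Section 5 contains examples, and the proofs are in the Appendix.

The topology of matrices with multiple eigenvalues has been studied for other purposes; see, e.g., [2, 8]. Falikman, Friedland, and Loewy [5] use the odd degree of determinantal varieties to show that large spaces of symmetric matrices contain matrices of low rank. For even $q$, our Theorem 3.1 is a nonlinear counterpart of their result. González and Landweber [10] found that $\operatorname{emb}(d)$ governs a problem in motion planning, and we use their results. We know of no earlier lower bound beyond $c$ for the present question.

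For $X\in\mathcal G$, we write $P(X)$ for the spectral projector of the $q$ largest eigenvalues, and $Z(X)=(X-f_1(X)I)P(X)$. Then $Z(X)\in E_{P(X)}$ and $f_2(X)=\frac q2\operatorname{tr}Z(X)^2$.

## 2. REGULAR FORMULATIONS

We require only that solutions satisfy the Lagrange conditions.

**DEFINITION 2.1.** Let $\Omega\subset\mathcal G$ be open. A *formulation on $\Omega$ with $N$ constraints* consists of $C^1$ functions $F_0,\dots,F_N:\Omega\to\mathbb R$ such that $\mathcal M\cap\Omega$ is the common zero set of $F_1,\dots,F_N$, and $F_0=\lambda_1$ on that set. It is *regular* if, for every instance of (1.1) and every minimizer $x^*$ with $A(x^*)\in\mathcal M\cap\Omega$, there is $\mu\in\mathbb R^N$ making $x^*$ a stationary point of

$$F_0(A(x))+\sum_{i=1}^N\mu_iF_i(A(x)).$$

**PROPOSITION 2.1.** *A formulation is regular if and only if $\nabla F_1(X),\dots,\nabla F_N(X)$ span $E_{P(X)}$ for every $X\in\mathcal M\cap\Omega$.*

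Thus (1.2) is not regular. A regular formulation has independent constraint gradients at a point of $\mathcal M\cap\Omega$ exactly when $N=c$.

**DEFINITION 2.2.** Let $N(q,n)$ be the least $N$ for which there are injective linear maps $T_P:E_P\to\mathbb R^N$, $P\in G(q,n)$, with $T_PZ$ continuous in $(P,Z)$.

The spaces $E_P$ form a vector bundle $E$ over $G(q,n)$, and $N(q,n)$ is the least rank of a trivial bundle containing it. Clearly $N(q,q)=c$, and $N(q,n)$ is nondecreasing in $n$.

**THEOREM 2.1.** *Let $X_*\in\mathcal M$ and $0<\epsilon\le\infty$. Put $\Omega=\{X\in\mathcal G:\|X-X_*\|<\epsilon\}$, and let $k$ be the number of indices $i\le n$ with $\lambda_i(X_*)>\lambda_1(X_*)-2\epsilon$. Then both of the following equal $N(q,k)$:*

(i) *the least number of constraints in a regular formulation on $\Omega$;*

(ii) *the least number of real analytic functions on $\Omega$ whose squares sum to $f_2$.*

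*In particular, on $\Omega=\mathcal G$ both equal $N(q,n)$.*

Hence an optimal regular formulation can always be obtained from (1.2) by keeping $f_1$ and splitting $f_2$ into squares. Apart from the strict inequality, $k$ is the number $q_{2\epsilon}$ in the approximate optimality condition of [7, Section 2].

## 3. THE NUMBER OF CONSTRAINTS

Define

$$\overline N(q,n)=c+2r(n-q).$$

Since $c=(q-1)(q+2)/2$, this number lies between $(q-1)n/2$ and $qn$.

**THEOREM 3.1.** *For $2\le q\le n$,*

$$\tfrac12\overline N(q,n)<N(q,n)\le\overline N(q,n).$$

*If $n-\lfloor q/2\rfloor$ is a power of two, then $N(q,n)=\overline N(q,n)$.*

A general position argument gives the upper bound $c+q(n-q)$. The theorem shows that this is attained infinitely often for even $q$, and is never attained for odd $q<n$.

For a double eigenvalue, the problem coincides with a classical one.

**THEOREM 3.2.** *If $n\ge2$ and $n\notin\{6,7,8,12,13,15,16\}$, then*

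$$N(2,n)=\operatorname{emb}(n-1).$$

*For the seven excluded values, $N(2,n)\le\operatorname{emb}(n-1)$. Furthermore, $N(2,n)$ and $N(3,n)$ are both $2n-O(\log n)$.*

So finding the shortest regular formulation for $q=2$ and all $n\ge17$ is equivalent to solving the embedding problem for the corresponding projective spaces. At the other extreme, the count is governed by vector fields on spheres.

**THEOREM 3.3.** (i) *If $q=n-1\ge2$, then $N(q,n)=c+n-\rho(n)$.*

(ii) *If $2\le q<n$, then $N(q,n)=c$ if and only if $(q,n)$ is $(3,4)$ or $(7,8)$.*

In Theorem 2.1, $k=q$ exactly when $2\epsilon\le\lambda_q(X_*)-\lambda_{q+1}(X_*)$. We therefore obtain the exact range of the local formulations.

**COROLLARY 3.1.** *In the setting of Theorem 2.1, a regular formulation on $\Omega$ with independent constraint gradients on $\mathcal M\cap\Omega$ exists if and only if*

$$\epsilon\le\tfrac12[\lambda_q(X_*)-\lambda_{q+1}(X_*)]\quad\text{or}\quad(q,k)\in\{(3,4),(7,8)\}.$$

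If $q<n$ and $\lambda_{q+1}(X_*)=\lambda_n(X_*)$, the count goes from $c$ to $N(q,n)$ as soon as $\epsilon$ passes half the gap.

## 4. CONSTRAINTS FITTED TO ONE INSTANCE

The formulations above, like (1.2), serve all instances at once. One might instead choose functions of $x$ after seeing the data, and ask that their linearization be correct at every feasible point. In the worst case this saves nothing, even with $O(qn)$ variables.

**THEOREM 4.1.** *For $2\le q\le n$, there is an instance of (1.1) with $m\le2(q+1)n$ that has the following properties.*

(i) *One of its minimizers has multiplicity $q$, and $\Sigma=\{x:A(x)\in\mathcal M\}$ is a submanifold of codimension $c$.*

(ii) *The least number of $C^1$ functions on a neighborhood of $\Sigma$ that vanish on $\Sigma$, and whose gradients span its normal space at each of its points, is $N(q,n)$.*

**REMARK 1.** The lower bound in Theorem 2.1 persists if some constraints are inequalities, the feasible set is still $\mathcal M\cap\Omega$, and regularity refers to the Karush–Kuhn–Tucker conditions. An inequality active at $X$ has an extremum there along $\mathcal M$, so its gradient lies in $E_{P(X)}$. The proof of Proposition 2.1 then shows that the active gradients span $E_{P(X)}$, which is all that the lower bound uses.

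**REMARK 2.** Our bounds concern a fixed list of constraints without auxiliary variables. They are not bounds on running time, and they do not apply to methods that change their equations at each iterate. For comparison, introducing eigenvectors as unknowns through $A(x)U=\lambda U$ and $U^TU=I$ also takes on the order of $qn$ equations.

**REMARK 3.** For fixed $q\ge4$, we have not determined whether $N(q,n)/\overline N(q,n)$ tends to one as $n\to\infty$.

## 5. EXAMPLES

In both examples $F_0=f_1$, and regularity follows from Proposition 2.1 and (A.1) below.

**EXAMPLE 1.** Let $q=2$. We adapt Hopf's use of polynomial multiplication [13]. Let $v(t)$ be the vector of the first $n$ orthonormal polynomials on $[-1,1]$, and set

$$F_j(X)=\int_{-1}^1t^j\,v(t)^TZ(X)v(t)\,dt,\qquad j=1,\dots,2n-2.$$

A nonzero $Z\in E_P$ is a multiple of $uu^T-ww^T$ with $u,w$ orthonormal. So $v^TZv$ is a product of two nonzero polynomials and has degree at most $2n-2$. Its integral is $\operatorname{tr}Z=0$. Hence one of its moments of order $1,\dots,2n-2$ is nonzero, and the formulation is regular.

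By Theorem 3.1, it is optimal whenever $n-1$ is a power of two. For $n=5$, the size of the first test problem in [7], a regular formulation on $\mathcal G$ needs exactly eight constraints, although $\mathcal M$ has codimension two.

**EXAMPLE 2.** Let $(q,n)=(3,4)$. Regard a unit eigenvector $u$ for $\lambda_4(X)$ as a quaternion. The columns of $U=[u\mathbf i\ \ u\mathbf j\ \ u\mathbf k]$ are an orthonormal basis of the range of $P(X)$. The matrix $U^TXU$ does not depend on the sign of $u$, so it is analytic on $\mathcal G$. Its traceless part supplies $c=5$ constraints. The octonions give $c=27$ constraints for $(q,n)=(7,8)$ in the same way.

## APPENDIX

We start from the standard local theory.

**Fact A.1** (see [7, 19, 20]). The map $P(\cdot)$ is analytic on $\mathcal G$, and $\nabla f_1=P/q$. The set $\mathcal M$ is a submanifold with normal space $E_{P(X)}$ at $X$. If $A(x)\in\mathcal M$ has projector $P$, then $x$ solves (1.1) if and only if some member of

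$$\mathcal Y_P=\{Y\in\mathcal S_n:Y=PYP,\ Y\ge0,\ \operatorname{tr}Y=1\}$$

is orthogonal to $A_1,\dots,A_m$.

Also, if $X\in\mathcal M$, $H\in E_{P(X)}$, and $t$ is small, then

$$P(X+tH)=P(X),\qquad Z(X+tH)=tH. \tag{A.1}$$

*Proof of Proposition 2.1.* Fix $X\in\mathcal M\cap\Omega$ and let $P=P(X)$. The functions $F_0-f_1,F_1,\dots,F_N$ vanish on $\mathcal M\cap\Omega$, so their gradients at $X$ lie in $E_P$. Therefore

$$R(\mu)=\nabla F_0(X)+\sum_i\mu_i\nabla F_i(X)$$

lies in $P/q+E_P$, which is the affine hull of $\mathcal Y_P$. If the constraint gradients span $E_P$, every member of $\mathcal Y_P$ has the form $R(\mu)$. Regularity then follows from Fact A.1.

Conversely, assume regularity and let $Y\in\mathcal Y_P$. Take $A_0=X$, and let $A_1,\dots,A_c$ be a basis of $\{H\in\mathcal S_n:H=PHP,\ \langle H,Y\rangle=0\}$. By Fact A.1, $x=0$ is a minimizer. So some $R(\mu)$ is orthogonal to $A_1,\dots,A_c$ and is therefore a multiple of $Y$. Comparing traces gives $R(\mu)=Y$. Since differences of members of $\mathcal Y_P$ span $E_P$, so do the constraint gradients. ■

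*Proof of Theorem 2.1.* We may assume $X_*=\operatorname{diag}(\ell_1,\dots,\ell_n)$ with nonincreasing entries.

First, consider a regular formulation with $N$ constraints. Let $a=(\ell_1+\ell_k)/2$ and choose $0<\theta<\epsilon-(\ell_1-\ell_k)/2$. For $Q\in G(q,k)$, the matrix

$$X_Q=(aI+\theta Q)\oplus\operatorname{diag}(\ell_{k+1},\dots,\ell_n)$$

belongs to $\mathcal M\cap\Omega$ and has projector $Q\oplus0$. By Proposition 2.1, the maps

$$T_QZ=\big(\langle\nabla F_i(X_Q),Z\oplus0\rangle\big)_{i=1}^N$$

are injective on $E_Q$. They vary continuously, so $N\ge N(q,k)$.

Second, suppose that $f_2=\sum_{i=1}^NF_i^2$ with analytic $F_i$. By (A.1), for $X\in\mathcal M\cap\Omega$ and $H\in E_{P(X)}$,

$$\sum_i\langle\nabla F_i(X),H\rangle^2=\frac q2\operatorname{tr}H^2.$$

The gradients lie in $E_{P(X)}$, so they span it. With $F_0=f_1$ we have a regular formulation.

It remains to write $f_2$ as a sum of $N=N(q,k)$ analytic squares. Take maps $T_Q$ as in Definition 2.2, and extend them to $\mathcal S_k$ as $T_Q\Pi_Q$. Injectivity on $E_Q$ survives uniformly small perturbations, because $G(q,k)$ is compact. By the Weierstrass theorem we may thus assume that $T_Q$ is polynomial in $Q$.

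Let $V$ consist of the first $k$ columns of $I$. For $X\in\Omega$ and $P=P(X)$, we claim that $V^T$ is injective on the range of $P$. This is clear if $k=n$. Otherwise, a unit vector $u$ in that range satisfies

$$u^TXu\ge\lambda_q(X)>\ell_1-\epsilon,$$

whereas $V^Tu=0$ would give $u^TXu<\ell_{k+1}+\epsilon\le\ell_1-\epsilon$. This proves the claim.

Consequently

$$W=V^TP\,(PVV^TP+I-P)^{-1/2}$$

is analytic in $X\in\Omega$ and satisfies $W^TW=P$. Thus $Q=WW^T\in G(q,k)$, and $H\mapsto WHW^T$ maps $E_P$ injectively into $E_Q$. Define $L:\mathcal S_n\to\mathbb R^N$ by

$$LH=T_Q\big(W(\Pi_PH)W^T\big).$$

Its kernel is $E_P^\perp$. Hence $J=L(L^*L+\mathrm{id}-\Pi_P)^{-1/2}$ is analytic in $X$, and $J^*J=\Pi_P$. The $N$ components of $\sqrt{q/2}\,JZ(X)$ are analytic, and their squares sum to $f_2(X)$. ■

The upper bounds in Section 3 use the following linearization theorem.

**Fact A.2** (Haefliger and Hirsch [12, Section 1]). Let $\xi$ be a real vector bundle of rank $c$ over a compact manifold of dimension less than $2(N-c)$. Suppose that there is a continuous map $\phi$ from its unit sphere bundle to $\mathbb R^N\setminus\{0\}$ with $\phi(-z)=-\phi(z)$. Then $\xi$ is isomorphic to a subbundle of the trivial bundle of rank $N$.

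For the lower bound we compute a dual Stiefel–Whitney class [17]. The use of Pfaffians for characteristic classes of symmetric squares is classical; see [15].

**LEMMA A.3.** *If $n>q$ and $h=n-r$ is a power of two, then $w(E)^{-1}$ has a nonzero component in degree $2r(n-q)$.*

*Proof.* Let $x_1,\dots,x_q$ be the Stiefel–Whitney roots of the tautological bundle $\gamma$. The ring $H^*(G(q,n);\mathbb F_2)$ consists of the symmetric polynomials in the $x_i$, modulo the span of the Schur polynomials $s_\kappa$ with $\kappa_1>n-q$. The remaining $s_\kappa$ form a basis. Since $E\oplus\mathbb R=\operatorname{Sym}^2\gamma$, the splitting principle gives

$$w(E)=\prod_{i<j}(1+x_i+x_j).$$

The coefficient of $s_\kappa$ in $w(E)^{-1}$ is therefore the coefficient, modulo 2, of $\prod_ix_i^{\kappa_i+q-i}$ in

$$\Phi=\prod_{i<j}\frac{x_i-x_j}{1+x_i+x_j}.$$

Schur's identity [16, Section III.8] states that, for an even number of variables,

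$$\prod_{i<j}\frac{y_i-y_j}{y_i+y_j}=\operatorname{Pf}\left(\frac{y_i-y_j}{y_i+y_j}\right).$$

Put $y_i=x_i+\frac12$, and adjoin $y_{q+1}=0$ if $q$ is odd. The result is an identity of power series with integer coefficients. Modulo 2 it reads

$$\Phi=\sum_{\pi}\ \prod_{\{i,j\}\in\pi}\ \sum_{d\ge1}(x_i+x_j)^d, \tag{A.2}$$

where $\pi$ runs over the sets of $r$ disjoint pairs in $\{1,\dots,q\}$.

Let $\kappa$ have $2r$ parts equal to $n-q$. The required exponents are $a_i=n-i$ for $i\le2r$, together with $a_q=0$ if $q$ is odd. Since $h>r$, we have $0<a_i<2h$ for $i\le2r$. Thus only perfect matchings of $\{1,\dots,2r\}$ contribute in (A.2), and each contributes

$$\prod_{\{i,j\}\in\pi}\binom{a_i+a_j}{a_i},\qquad a_i+a_j=2h+2r-i-j.$$

Such a binomial coefficient is odd exactly when the binary addition of $a_i$ and $a_j$ has no carry. If $i+j\le2r$, then $a_i+a_j\ge2h$, so a carry occurs. The average of $i+j$ over a perfect matching is $2r+1$. Hence an odd contribution requires $i+j=2r+1$ for every pair. Exactly one matching has this property, and its factors $\binom{2h-1}{a_i}$ are all odd. So $s_\kappa$ has coefficient one. ■

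*Proof of Theorem 3.1.* The case $n=q$ is immediate, so let $n>q$.

We begin with the upper bound. Put $p=2r$ and

$$d=p(p+1)/2-1+p(n-p).$$

The pairs $(P,Z)$, with $P\in G(p,n)$ and $Z=PZP$ traceless of unit Frobenius norm, form a manifold of dimension $d-1$. For each pair, the equation $TZ=0$ imposes $d$ independent conditions on a linear map $T:\mathcal S_n\to\mathbb R^d$. The manifold of such triples $(P,Z,T)$ thus has smaller dimension than the space of maps $T$. By Sard's theorem, some $T$ annihilates no nonzero traceless matrix of rank at most $p$.

If $q$ is even, then $p=q$ and $d=\overline N(q,n)$, and we take $T_P=T$.

If $q$ is odd, then $d+1=\overline N(q,n)$. For $P\in G(q,n)$ and $0\ne Z\in E_P$, define

$$\phi(P,Z)=\big(TZ,\ \det(Z|_{\operatorname{range}P})\big)\in\mathbb R^{d+1}.$$

This map is odd in $Z$. It never vanishes, because a zero determinant forces $\operatorname{rank}Z\le p$. Moreover,

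$$\dim G(q,n)=q(n-q)<2(q-1)(n-q)=2(d+1-c).$$

Fact A.2 gives $N(q,n)\le d+1$.

We turn to the lower bound. If $E\oplus\nu$ is trivial of rank $N$, then $w(E)^{-1}=w(\nu)$ vanishes above degree $N-c$. By Lemma A.3, $N(q,n)=\overline N(q,n)$ when $n-r$ is a power of two.

For general $n$, let $h$ be the largest power of two not exceeding $n-r$. Then

$$N(q,n)\ge c+2r(h+r-q).$$

This follows from monotonicity if $h+r\ge q$, and from $N(q,n)\ge c$ otherwise. Using $2h\ge n-r+1$, we obtain

$$2N(q,n)\ge\overline N(q,n)+c-2r(q-1-r).$$

Finally, $2r(q-1-r)\le(q-1)^2/2<c$. ■

The next proof uses three results on projective spaces.

**Fact A.4.**

(a) Let $d\ge1$ and $d\notin\{5,6,7,11,12,14,15\}$. Suppose that $\psi$ is a continuous map from ordered pairs of distinct points of $\mathbb{RP}^d$ to $\mathbb R^N\setminus\{0\}$ that changes sign when the points are exchanged. Then $N\ge\operatorname{emb}(d)$. See [10, Theorems 1.3 and 1.4], which rest on Haefliger's theorem [11], and [9] for $d=3,10$.

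(b) If $d\ge2$, then $\operatorname{emb}(d)\ge d+2$ [13].

(c) Let $\alpha(j)$ be the number of ones in the binary expansion of $j\ge1$. Then $\mathbb{RP}^{2(j+\alpha(j)-1)}$ does not immerse in $\mathbb R^{4j-2\alpha(j)}$ [4].

*Proof of Theorem 3.2.* Both sides equal 2 when $n=2$, so let $n\ge3$.

Let $T_P$ be as in Definition 2.2 with $q=2$. Given distinct lines with unit vectors $u,v$, let $P$ project onto their span, and set

$$\psi([u],[v])=T_P(uu^T-vv^T).$$

The argument of $T_P$ is a nonzero member of $E_P$. Thus $\psi$ is continuous, never zero, and changes sign under exchange. Fact A.4(a) gives $N(2,n)\ge\operatorname{emb}(n-1)$ outside the excluded values.

Conversely, let $g:\mathbb{RP}^{n-1}\to\mathbb R^N$ be an embedding. A nonzero $Z\in E_P$ has one positive and one negative eigenvalue. Their eigenlines $l_+(Z)$ and $l_-(Z)$ are distinct and depend continuously on $Z$. So

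$$\phi(P,Z)=g(l_+(Z))-g(l_-(Z))$$

is continuous, nonzero, and odd in $Z$. By Fact A.4(b), $N\ge n+1$, and hence $\dim G(2,n)=2(n-2)<2(N-2)$. Fact A.2 gives $N(2,n)\le N$.

For the last assertion, let $n\ge17$, $b=\lceil\log_2n\rceil$, and $j=\lfloor n/2\rfloor-b$. Then $\alpha(j)\le b$ and $2(j+\alpha(j)-1)\le n-1$. By Fact A.4(c),

$$N(2,n)>4j-2b\ge2n-2-6b.$$

Restricting to projectors of the form $Q\oplus1$ shows that $N(3,n)\ge N(2,n-1)$. Theorem 3.1 supplies the upper bounds $N(2,n)\le2n-2$ and $N(3,n)\le2n-1$. ■

*Proof of Theorem 3.3.* We use two classical facts. Stably isomorphic real bundles of equal rank over a compact manifold are isomorphic if that rank exceeds its dimension [14]. The maximal number of pointwise independent vector fields on $S^{n-1}$ is $\rho(n)-1$, and it is attained by linear fields [1, 14].

(i) Identify $G(n-1,n)$ with $\mathbb{RP}^{n-1}$ through $P=I-uu^T$. We have

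$$\mathcal S_n=E_P\oplus\mathbb RP\oplus\mathbb R(I-P)\oplus\{uv^T+vu^T:v\perp u\}.$$

The last summand is the fiber of the tangent bundle $\tau$. Hence $E\oplus\tau$ is stably trivial.

Linear vector fields descend to $\mathbb{RP}^{n-1}$, so $\tau=\nu\oplus\mathbb R^{\rho(n)-1}$ with $\nu$ of rank $n-\rho(n)$. The bundle $E\oplus\nu$ is stably trivial. Its rank exceeds $n-1$, because $c\ge\rho(n)$ for $n\ge3$. It is therefore trivial, which proves the upper bound.

Now write $N(n-1,n)=c+n-p$, so that $\rho(n)\le p\le n$. Let $\nu'$ be a complement of $E$ of rank $n-p$. Then $\nu'\oplus\mathbb R^p$ and $\tau\oplus\mathbb R$ are stably isomorphic of rank $n$, hence isomorphic. The latter is the sum of $n$ copies of the tautological line bundle, whose sections are the odd maps $S^{n-1}\to\mathbb R^n$. After orthonormalization we obtain pointwise orthogonal odd maps

$$v_1,\dots,v_p:S^{n-1}\to S^{n-1}.$$

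By Borsuk's theorem, $v_1$ has odd degree.

If $n$ is odd and $p\ge2$, then $v_1\cos t+v_2\sin t$ deforms $v_1$ into $-v_1$. This forces degree zero, a contradiction. So $p=1=\rho(n)$.

If $n$ is even, consider the fibration that takes an orthonormal $p$-frame in $\mathbb R^n$ to its first vector. Its image in $\pi_{n-1}(S^{n-1})=\mathbb Z$ contains the odd number $\deg v_1$. It also contains 2, because the first column of the orthogonal matrix $I-2uu^T$ has degree $\pm2$ as a function of $u$. The image thus contains 1, and homotopy lifting gives a section. So $S^{n-1}$ has $p-1$ independent vector fields, and $p\le\rho(n)$.

(ii) For $n\ge3$, the equality $\rho(n)=n$ holds exactly when $n$ is 4 or 8. By (i), it remains to show that $E$ is nontrivial when $q\le n-2$.

The oriented planes in $\mathbb R^4$ form a smooth complex quadric surface. Their tautological bundle $\eta$ is a complex line bundle whose first Chern class $e$ is the hyperplane class up to sign. Thus $e^2\ne0$ in $H^4\cong\mathbb Z$. Map this surface to $G(q,n)$ by adding to each plane a fixed subspace of dimension $q-2$ orthogonal to $\mathbb R^4$. Up to trivial summands, $E$ pulls back to the sum of $\eta\otimes_{\mathbb C}\eta$ and $q-2$ copies of $\eta$. Its first Pontryagin class is

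$$(2e)^2+(q-2)e^2=(q+2)e^2\ne0.$$

Hence $E$ is nontrivial. ■

The last proof uses a subspace whose nonzero members have many negative eigenvalues. This device is familiar from quantum state tomography [3].

*Proof of Theorem 4.1.* For $Y\in\mathcal S_n$, let $K_Y(s,t)=\sum_{i,j}Y_{ij}s^{i-1}t^{j-1}$. Let $\mathcal K$ be the space of those $Y$ for which $(s-t)^{2q+2}$ divides $K_Y$. It is isomorphic to $\mathcal S_{n-2q-2}$, or is zero if $n\le2q+2$. So $\mathcal L=\mathcal K^\perp$ has dimension $m\le2(q+1)n$.

Every nonzero $Y\in\mathcal K$ has more than $q$ negative eigenvalues. Indeed, by symmetry we can write $K_Y=(s-t)^{2j}K_1$, where $j>q$ and $K_1(a,a)\ne0$ for some real $a$. As $\theta\to0$,

$$\theta^{-2j}K_Y(a+\theta s,a+\theta t)\to K_1(a,a)(s-t)^{2j}.$$

The coefficient matrices on the left are congruent to $Y$. The one on the right has a nonsingular antidiagonal block of order $2j+1$, and so has at least $j$ negative eigenvalues. The same is then true of $Y$. It follows that, for every $P\in G(q,n)$,

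$$Y\in\mathcal K,\quad(I-P)Y(I-P)\ge0\quad\Longrightarrow\quad Y=0. \tag{A.3}$$

Let $\mathcal D_P=\{S\in\mathcal S_n:SP=0\}$. Its orthogonal complement is defined by $(I-P)Y(I-P)=0$. By (A.3), $\mathcal K\cap\mathcal D_P^\perp=0$, that is, $\mathcal L+\mathcal D_P=\mathcal S_n$. Hence the spaces $\mathcal L\cap\mathcal D_P$ form a vector bundle, and

$$\Pi_P\mathcal L=E_P. \tag{A.4}$$

Each $\mathcal L\cap\mathcal D_P$ contains a matrix that is positive definite on $\ker P$. Otherwise, separation in $\mathcal D_P$ gives a nonzero $Y_0\ge0$ in $\mathcal D_P$ orthogonal to $\mathcal L\cap\mathcal D_P$. Write $Y_0=Y+Y'$ with $Y\in\mathcal K$ and $Y'\in\mathcal D_P^\perp$. Then $(I-P)Y(I-P)=Y_0$, contradicting (A.3).

Positive definiteness on $\ker P$ is an open and convex condition. A partition of unity therefore gives a continuous map $P\mapsto S_P\in\mathcal L$ with $S_P\ge0$ and $\ker S_P=\operatorname{range}P$.

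Fix $P_0\in G(q,n)$, identify $\mathbb R^m$ with $\mathcal L$, and define

$$A(S)=\frac1q\langle P_0,S\rangle I-S.$$

Then $A(S_P)\in\mathcal M$, with projector $P$. Also $\lambda_1(A(S))\ge\langle P_0,A(S)\rangle/q=0$, with equality at $S_{P_0}$. Since $\Pi_PA(S)=-\Pi_PS$, (A.4) shows that $A$ is transversal to $\mathcal M$. This proves (i).

The tangent space of $\Sigma$ at $S_P$ is the kernel of $\Pi_P$ on $\mathcal L$. So $\Pi_P$ identifies the normal space there with $E_P$, continuously in $P$. The derivatives of $N$ functions as in (ii) then give injective maps $E_P\to\mathbb R^N$ as in Definition 2.2, and $N\ge N(q,n)$. Conversely, by transversality, composing $A$ with the constraints of an optimal regular formulation on $\mathcal G$ gives $N(q,n)$ functions as in (ii). ■
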